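# Instance-Optimal Guarantees on Sparsifiability

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the following question: given a linear predictor $\mathbf w$ and a budget of $S$ features, how much accuracy must be given up? Shalev-Shwartz and Srebro bounded the increase in any Lipschitz loss in terms of $\|\mathbf w\|_1$. We determine the best distribution-free guarantee, up to universal constants, for *every individual* $\mathbf w$, every budget, every confidence level $1-\delta$ and every number of available examples. We also find the leading constant: $(2/\pi+o(1))(\|\mathbf w\|_1/\epsilon)^2$ features suffice for an increase of $\epsilon$ in a 1-Lipschitz loss, and this many may be needed. The dependence on the confidence disappears given $O(\log^{3/2}(1/\delta))$ unlabeled examples, and the exponent $3/2$ is optimal. Finally, if $\mathbf w$ has hinge loss $l$, the optimal number of features drops to $\Theta\big(\|\mathbf w\|_1^2(1+l/\epsilon)^2\log\frac{2}{l+\epsilon}\big)$.

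## 1 Introduction

A dense linear predictor is expensive to apply when features have to be measured or paid for one at a time. Shalev-Shwartz and Srebro [16] showed that a small $\ell_1$-norm lets one avoid this expense. Suppose that the features lie in $[-1,1]$, the loss is $\lambda$-Lipschitz and $\|\mathbf w\|_1=B$. Their main theorem says that sampling $S$ features independently increases the expected loss by at most

$$\sqrt2\,\frac{\lambda B}{\sqrt S}\Big(\sqrt{\log(1/\delta)}+5\Big)\tag{1}$$

with probability at least $1-\delta$. They also showed that, for the absolute error and a predictor with equal weights, the order $B/\sqrt S$ cannot be improved.

Several questions remain. What is the best guarantee for the particular predictor we hold? Is the factor $\sqrt{\log(1/\delta)}$ needed if we may look at a few examples? And is the quadratic dependence on $1/\epsilon$ needed when sparsifying an accurate classifier?

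In this paper we answer these questions using two explicit quantities. One is the total weight $T\le B$ outside the $S$ largest entries of $\mathbf w$, and the other is a standard deviation $\sigma\le B/\sqrt S$. Write $k=\log(2/\delta)$. We show that the smallest increase in a 1-Lipschitz loss that can be guaranteed with probability $1-\delta$, using $N$ examples, is

$$\Theta\Big(\min\{T,\sigma\}+\min\{T,\sigma\sqrt k\}\cdot\min\{1,k/N\}\Big).\tag{2}$$

This holds for all $\mathbf w,S,\delta,N$, with universal constants. In particular, with $N\ge k^{3/2}$ unlabeled examples, Eq. 1 improves to $O(\lambda B/\sqrt S)$. When the remaining weight $T$ is spread over many features, the optimal increase in loss is asymptotic to $\sqrt{2/\pi}\,\sigma$. This value is attained in expectation without any data, and it cannot be beaten even with full knowledge of the distribution. For the hinge loss we obtain a polynomial improvement. For example, if $\mathbf w$ has loss $O(\epsilon)$, then $O(B^2\log(1/\epsilon))$ features suffice instead of $O(B^2/\epsilon^2)$.

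**Related work** Sparsification by independent sampling goes back to Maurey [12], whose argument gives an expected increase of at most $\lambda B/\sqrt S$. Shalev-Shwartz, Srebro and Zhang [17] developed greedy procedures and faster rates for smooth losses. For the hinge loss their bound is $O(B^2/\epsilon^2)$. Discrepancy methods [9, 13] improve on sampling for a different criterion, the maximal error over a finite set of examples.

The rule of keeping large weights and rounding the others randomly to a threshold comes from survey sampling. Barnes et al. [2] characterize its optimality among unbiased schemes, and Weare and Webber [20] use it to exploit decaying weights. Priority sampling [7], combined with Szegedy's analysis [18], gives an expected increase of at most $\lambda\sigma$, with $\sigma$ computed for the budget $S-1$. This is the best earlier bound we know of. Bernstein-type inequalities for fixed-size sampling are also available [3, 8]. Upper bounds of order $\sigma$ in expectation, and of order $\sigma\sqrt k$ at moderate confidence, are therefore not new. Our contributions are the optimal constant, the gain from examples, the hinge-loss trade-off, and matching lower bounds for every $\mathbf w$.

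The closest lower bound is that of Aronow and Lopatto [1]. They show that $\sigma^2$ is the minimax squared error among *unbiased* estimators reading $S$ coordinates on average. Hodges and Lehmann [10] allow bias, but treat equal weights and squared error. Our lower bounds apply to arbitrary weights and to all sparse linear predictors, however they are chosen.

We sample using Sampford's design [14], whose negative dependence was established by Brändén and Jonasson [5]. The idea of spending some margin to absorb sampling noise appears in Schapire et al. [15]. Cotter et al. [6] use a related idea to bound the *zero-one* error of a sparse kernel classifier by the hinge loss of a dense one. Here both predictors are evaluated by the hinge loss.

## 2 Problem Setting

Vectors are written in bold face, logarithms are natural unless indicated, $(t)_+=\max\{t,0\}$, and $\kappa=\sqrt{2/\pi}$. A vector is $S$-sparse if it has at most $S$ non-zero entries.

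Let $\mathcal X=[-1,1]^n$, let $\mathcal D$ be a distribution over $\mathcal X\times\mathcal Y$, and let $L:\mathbb R\times\mathcal Y\to\mathbb R$ be $\lambda$-Lipschitz in its first argument. Write $L_{\mathcal D}(\mathbf u)=\mathbb E[L(\langle\mathbf u,\mathbf x\rangle,y)]$. For a dense predictor $\mathbf w$ of finite expected loss,

$$L_{\mathcal D}(\mathbf u)-L_{\mathcal D}(\mathbf w)\le\lambda\,\Delta(\mathbf u),\qquad\text{where}\quad\Delta(\mathbf u)=\mathbb E_{\mathbf x}|\langle\mathbf u-\mathbf w,\mathbf x\rangle|.$$

Equality holds for the loss $\lambda|t-y|$ when $y=\langle\mathbf w,\mathbf x\rangle$. We call such distributions *noiseless*. It is thus enough to bound $\Delta$ from above for all distributions, and from below for noiseless ones.

By deleting unused features, changing signs and sorting, we may assume $w_1\ge\dots\ge w_n>0$. We also assume $1\le S<n$, since otherwise $\mathbf w$ is already sparse. Let $B=\|\mathbf w\|_1$, and let $\tau>0$ be the unique threshold for which the numbers $p_i=\min\{1,w_i/\tau\}$ sum to $S$. Define

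$$\nu=\sum_i p_i(1-p_i),\qquad \sigma=\tau\sqrt\nu,\qquad T=\sum_{i>S}w_i,\qquad \mathbf a=\mathbf 1-\mathbf p .$$

Since $p_S<1$, we have $T/\tau=\sum_{i>S}p_i=\sum_{i\le S}(1-p_i)$. Splitting the sum defining $\nu$ at index $S$ gives $(p_S+1-p_{S+1})T/\tau\le\nu\le2T/\tau$. Together with $\tau p_i\le w_i$ and $\nu\le S$, this yields

$$\tau T\le\sigma^2\le2\tau T,\qquad T\le\tau S\le B,\qquad \sigma\le B/\sqrt S.\tag{3}$$

For $\delta\in(0,1)$ we always write $k=\log(2/\delta)$, and we set

$$R=\min\big\{\kappa\sqrt{\sigma^2+9\tau^2},\ 4T\big\},\qquad H_\delta=\min\{T,\sigma\sqrt k\}.$$

If $\sigma\le T$, then Eq. 3 gives $\tau\le\sigma$. Using also $k\ge\log2$, we get in all cases

$$R\le4\min\{T,\sigma\}\le5H_\delta.\tag{4}$$

## 3 An Optimal Sparsification Procedure

We describe a basic procedure that uses no data, and then a screening step that can use unlabeled examples.

Let $I=\{i:p_i<1\}$ and $m=\sum_{i\in I}p_i$. Then $m$ is an integer with $1\le m\le S$ and $m<|I|$. For $A\subset I$ of size $m$, put

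$$\mu(A)=\prod_{i\in A}p_i\prod_{j\in I\setminus A}(1-p_j),\qquad d(A)=\sum_{i\in A}(1-p_i)=\sum_{j\in I\setminus A}p_j>0 .$$

Sampford's design draws $A$ with probability proportional to $d(A)\mu(A)$. This takes $O(nS)$ arithmetic operations, by dynamic programming over sets with one marked element. The *basic predictor* $\tilde{\mathbf w}$ has entries $w_i$ for $i\notin I$, entries $\tau$ for $i\in A$, and zeros elsewhere. It is $S$-sparse and has the same $\ell_1$-norm as $\mathbf w$.

For the screening step, fix $\gamma\in(0,1]$ and draw $N\ge0$ independent unlabeled examples $\mathbf x^1,\dots,\mathbf x^N$ from $\mathcal D$. The *screened predictor* $\hat{\mathbf w}$ is the first of a sequence of independent copies of $\tilde{\mathbf w}$ that satisfies

$$\|\tilde{\mathbf w}-\mathbf w\|_1\le16T/\gamma\qquad\text{and}\qquad\sum_{t=1}^N|\langle\tilde{\mathbf w}-\mathbf w,\mathbf x^t\rangle|\le(1+\gamma)RN.\tag{5}$$

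We will see that at most $4/\gamma$ attempts are needed on average. Neither procedure depends on the loss or on $\delta$.

**Theorem 1** *Let $\mathbf w$, $S$, $\mathcal D$ and $\delta\in(0,1)$ be arbitrary.*

*(a) The basic predictor satisfies $\mathbb E[\Delta(\tilde{\mathbf w})]\le R\le\sqrt{\frac2\pi(\sigma^2+9\tau^2)}$.*

*(b) With probability at least $1-\delta$,*

$$\Delta(\tilde{\mathbf w})\le\min\Big\{B\sqrt{2k/S},\ \ \sqrt{2k(\sigma^2+\tau^2)}+\tfrac23\tau k\Big\}.$$

*(c) With probability at least $1-\delta$ over the examples and the sampling,*

$$\Delta(\hat{\mathbf w})\le(1+4\gamma)R+C_\gamma H_\delta\min\{1,k/N\},$$

*where $C_\gamma=32\gamma^{-2}\log_2(8/\gamma)$, and the minimum is $1$ when $N=0$.*

*In each case, the increase in every $\lambda$-Lipschitz loss is at most $\lambda$ times the stated bound.*

We point out three consequences before giving the proof. First, the first term in (b) is always smaller than Eq. 1 (with $\lambda=1$), so Theorem 1 contains the guarantee of [16]. Second, Eq. 3 gives $R^2\le\kappa^2B^2/(S-9)$ for $S>9$. A predictor with loss at most $L_{\mathcal D}(\mathbf w)+\epsilon$ therefore exists whenever

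$$S\ge\frac2\pi\Big(\frac{\lambda B}{\epsilon}\Big)^2+9.\tag{6}$$

The corresponding constant is about $50$ in [16] and is $1$ in Maurey's argument. Third, $H_\delta\le\sqrt k\,B/\sqrt S$, so (c) gives $\Delta(\hat{\mathbf w})=O(B/\sqrt S)$ once $N\ge k^{3/2}$. This sample size does not depend on $n$, $B$ or $S$. With a large constant multiple of it and a small $\gamma$, the leading constant of Eq. 6 can be approached at any confidence level.

**Proof of Theorem 1** For $\mathbf x\in\mathcal X$ define

$$W_{\mathbf x}=\sum_{i\in A}(1-p_i)x_i-\sum_{j\in I\setminus A}p_jx_j .$$

Then $\langle\tilde{\mathbf w}-\mathbf w,\mathbf x\rangle=\tau W_{\mathbf x}$ and $\|\tilde{\mathbf w}-\mathbf w\|_1=2\tau d(A)$. The proof has three steps.

*A fixed instance.* Lemma 1 shows that $W_{\mathbf x}$ has mean zero and variance at most $V=\min\{2\nu,\nu+1\}$. Lemma 2 shows that, for $\mathbf x\in\{\pm1\}^n$, it is distributed as twice a centered sum of at most $S$ independent Bernoulli variables. Lemma 7 in Appendix A then gives

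$$\mathbb E|W_{\mathbf x}|\le2\kappa\sqrt{V/4+2}\le\kappa\sqrt{\nu+9}.\tag{7}$$

The Hoeffding and Bernstein bounds for independent sums [4, Chapter 2] give

$$\log\mathbb Ee^{\theta W_{\mathbf x}}\le\frac{S\theta^2}2\quad(\theta\ge0),\qquad \log\mathbb Ee^{\theta W_{\mathbf x}}\le\frac{V\theta^2}{2(1-2\theta/3)}\quad(0\le\theta<\tfrac32).\tag{8}$$

Both $\mathbb E|W_{\mathbf x}|$ and $\mathbb Ee^{\theta W_{\mathbf x}}$ are convex in $\mathbf x$, so Eqs. 7 and 8 hold on all of $\mathcal X$.

*Averaging over instances.* Lemma 1 also gives $\mathbb E\|\tilde{\mathbf w}-\mathbf w\|_1=2\tau\nu\le4T$. With Eq. 7, this proves (a). By Jensen's inequality and $W_{-\mathbf x}=-W_{\mathbf x}$,

$$\mathbb Ee^{\theta\Delta(\tilde{\mathbf w})/\tau}\le2\sup_{\mathbf x\in\mathcal X}\mathbb Ee^{\theta W_{\mathbf x}}.$$

Chernoff's method and Eq. 8 show that $\Delta(\tilde{\mathbf w})/\tau$ exceeds each of $\sqrt{2Sk}$ and $\sqrt{2Vk}+2k/3$ with probability at most $2e^{-k}=\delta$. Using the smaller of the two numbers proves (b).

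*Screening.* Fix the examples. By Markov's inequality, the two tests in Eq. 5 fail with probabilities at most $\gamma/4$ and $1/(1+\gamma)\le1-\gamma/2$. An attempt thus succeeds with probability at least $\gamma/4$. Consequently, for every non-negative $F$,

$$\mathbb E\,F(\hat{\mathbf w},\mathbf x^1,\dots,\mathbf x^N)\le\frac4\gamma\,\mathbb E\,F(\tilde{\mathbf w},\mathbf x^1,\dots,\mathbf x^N),\tag{9}$$

where $\tilde{\mathbf w}$ is independent of the examples.

Let $M=16H_\delta/\gamma$ and $g_{\mathbf u}(\mathbf x)=\min\{M,|\langle\mathbf u-\mathbf w,\mathbf x\rangle|\}$. By Lemma 3 and Markov's inequality, with probability at least $1-\delta/2$,

$$\Delta(\hat{\mathbf w})\le\gamma R+\mathbb E_{\mathbf x}g_{\hat{\mathbf w}}(\mathbf x).\tag{10}$$

If $N\le k$, part (c) follows because $g_{\hat{\mathbf w}}\le M$. Suppose $N>k$. For fixed $\mathbf u$, convexity and $1-e^{-\gamma}\ge\gamma/(1+\gamma)$ give

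$$\mathbb E_{\mathbf x}e^{-\gamma g_{\mathbf u}/M}\le\exp\Big(-\frac{\gamma\,\mathbb E_{\mathbf x}g_{\mathbf u}}{(1+\gamma)M}\Big).$$

Hence, except with probability $\gamma\delta/8$ over the examples,

$$\mathbb E_{\mathbf x}g_{\mathbf u}\le(1+\gamma)\Big(\frac1N\sum_tg_{\mathbf u}(\mathbf x^t)+\frac M{\gamma N}\log\frac8{\gamma\delta}\Big).$$

By Eq. 9, this inequality holds for $\mathbf u=\hat{\mathbf w}$ except with probability $\delta/2$. For that predictor the empirical mean is at most $(1+\gamma)R$, by Eq. 5. Substitute into Eq. 10, and use $\gamma+(1+\gamma)^2\le1+4\gamma$ and $\log\frac8{\gamma\delta}\le k\log_2\frac8\gamma$. □

**Lemma 1** *We have $\mathbb E\,d(A)=\nu$. For all $\mathbf x\in\mathcal X$, $\mathbb EW_{\mathbf x}=0$ and $\mathbb EW_{\mathbf x}^2\le\min\{2\nu,\nu+1\}$.*

**Proof** We use an exchange argument in the style of Stein's exchangeable pairs. Write $d=d(A)$, and let sums over $i,j$ range over $i\in A$ and $j\in I\setminus A$. From the definitions,

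$$\sum_{i,j}(1-p_i)p_j=d^2,\qquad \sum_{i,j}(1-p_i)p_j(x_i-x_j)=d\,W_{\mathbf x}.$$

Let $A_{ij}$ be $A$ with $i$ replaced by $j$. The involution $(A,i,j)\mapsto(A_{ij},j,i)$ preserves $\mu(A)(1-p_i)p_j$ and reverses the sign of $x_i-x_j$. Since $A$ has probability proportional to $d\,\mu(A)$, every function $f$ satisfies

$$\mathbb E[W_{\mathbf x}f(A)]=\mathbb E\Big[\frac1{2d}\sum_{i,j}(1-p_i)p_j(x_i-x_j)\big(f(A)-f(A_{ij})\big)\Big].$$

Taking $f=1$ gives $\mathbb EW_{\mathbf x}=0$. As $W_{\mathbf a}=d-\nu$, we get $\mathbb Ed=\nu$. Taking $f=W_{\mathbf x}$ gives

$$\mathbb EW_{\mathbf x}^2=\mathbb E\Big[\frac1{2d}\sum_{i,j}(1-p_i)p_j(x_i-x_j)^2\Big].\tag{11}$$

It follows that $\mathbb EW_{\mathbf x}^2\le2\nu$. Since $|a_i-a_j|\le1$, it also follows that $\mathbb E(d-\nu)^2\le\nu/2$.

For the remaining bound write $W_{\mathbf x}=P-Q$, where $P$ and $Q$ are the two sums in its definition. Because $(x_i-x_j)^2\le2-2x_ix_j$, the bracket in Eq. 11 is at most $d-PQ/d\le d+W_{\mathbf x}^2/(4d)$. Using $|W_{\mathbf x}|\le2d$ and Cauchy–Schwarz,

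$$\mathbb E\frac{W_{\mathbf x}^2}d=\frac{\mathbb EW_{\mathbf x}^2}\nu+\frac1\nu\,\mathbb E\Big[\frac{W_{\mathbf x}^2}d(\nu-d)\Big]\le2+\frac2\nu\sqrt{2\nu}\sqrt{\nu/2}=4 .$$

Therefore $\mathbb EW_{\mathbf x}^2\le\nu+1$. □

The next lemma is a consequence of the strong Rayleigh property of Sampford's design [5]. We include the short argument.

**Lemma 2** *For $\mathbf x\in\{\pm1\}^n$ we have $W_{\mathbf x}=2(K-\mathbb EK)$, where $K$ is distributed as a sum of at most $m$ independent Bernoulli variables.*

**Proof** Let $K=|\{i\in A:x_i=1\}|$. Since $|A|=m$, the difference $W_{\mathbf x}-2K$ is constant. The identity follows from $\mathbb EW_{\mathbf x}=0$.

A polynomial is *stable* if it is identically zero, or is non-zero whenever all its variables have positive imaginary part. Stability is preserved by differentiation, positive rescaling of variables, identification of variables, and substitution of real values [19, Lemma 2.4]. It is then also preserved by a derivative in any non-negative direction $\mathbf c$: if $F(\mathbf z)$ is stable, so is $F(\mathbf z+t\mathbf c)$, and we may differentiate at $t=0$.

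Starting from $\prod_{i\in I}z_i$, we see that the elementary symmetric polynomial $e_{m+1}$ is stable. So is

$$\sum_{j\in I}p_j\,\partial_je_{m+1}(\mathbf z)=\sum_{|A|=m}d(A)\prod_{i\in A}z_i .$$

Substitute $z_i=z\,p_i/(1-p_i)$ if $x_i=1$, and $z_i=p_i/(1-p_i)$ otherwise. The result is a positive multiple of $\mathbb Ez^K$. This polynomial therefore has only real roots, which are non-positive. It thus factors into at most $m$ terms $1-\rho+\rho z$ with $\rho\in[0,1]$. □

**Lemma 3** *For $M=16H_\delta/\gamma$ and every $\mathbf x\in\mathcal X$,*

$$\mathbb E\big(|\langle\hat{\mathbf w}-\mathbf w,\mathbf x\rangle|-M\big)_+\le\gamma\delta R/2 .$$

**Proof** If $H_\delta=T$, the left side is zero by the first test in Eq. 5. Otherwise $\sigma\sqrt k<T\le\sigma^2/\tau$. Then $\theta=\sqrt{k/\nu}<1$ and $R\ge\kappa\sigma$. Eq. 8 with $V\le2\nu$ gives $\mathbb Ee^{\theta|W_{\mathbf x}|}\le2e^{3k}$. Note that $\theta M/\tau=16k/\gamma$ and $(t)_+\le e^{\theta t}/\theta$. By Eq. 9, the left side is at most

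$$\frac4\gamma\cdot\frac{2\sigma}{\sqrt k}\,e^{3k-16k/\gamma}\le\frac{8\sigma}{\gamma\sqrt k}\cdot\frac\delta2\cdot2^{-12/\gamma}\le\frac{\gamma\delta\sigma}{256\sqrt k}\le\frac{\gamma\delta R}2 .$$

Here we used $k\ge\log2$ and $2^{-1/\gamma}\le\min\{\gamma,1/2\}$. □

## 4 Tightness and Special Cases

We now show that Theorem 1 is tight for each $\mathbf w$ separately. The following lemma is proved in Appendix A. Its first part is a Khintchine inequality that achieves the Gaussian constant $\kappa$ by pairing the coefficients with a bounded test vector. Its second part is a lower tail bound of the type due to Montgomery-Smith [11], with the exponent made explicit.

**Lemma 4** *Let $\mathbf s$ be uniform on $\{\pm1\}^n$, and let $\mathbf z\in\mathbb R^n$ and $\mathbf v\in[-1,1]^n$.*

*(a) $\mathbb E|\langle\mathbf z,\mathbf s\rangle|\ge\kappa\,\langle\mathbf z,\mathbf v\rangle/\sqrt{\|\mathbf v\|_2^2+5}$.*

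*(b) If $0<\theta\le1/2$, $r>0$ and $\theta\|\mathbf v\|_2\le r$, then*

$$\mathbb P\big[\langle\mathbf z,\mathbf s\rangle\ge\theta\langle\mathbf z,\mathbf v\rangle\big]\ge\tfrac1{25}\exp\big(-\tfrac12(1+\theta^2)r^2-5r\big).$$

Sparsity enters only through the next lemma. It says that the error of a sparse predictor is large either in the single fixed direction $\mathbf a$, or in a direction that random signs can detect.

**Lemma 5** *Let $\mathbf u$ be $S$-sparse and $\mathbf z=\mathbf u-\mathbf w$. There is $\mathbf v\in[-1,1]^n$ such that, with $q=\|\mathbf v\|_2^2$,*

$$\langle\mathbf z,\mathbf v\rangle+|\langle\mathbf z,\mathbf a\rangle|\ge\tfrac\tau2(q+\nu).$$

**Proof** Let $J$ be a set of size $S$ containing the support of $\mathbf u$, and take $\mathbf v=\mathbf 1_J-\mathbf p$. Expanding the square gives $q+\nu=2S-2\sum_{i\in J}p_i=2\sum_{i\notin J}p_i$. The vector $\mathbf v-\mathbf a$ is $0$ on $J$ and $-1$ elsewhere. Hence $\langle\mathbf z,\mathbf v-\mathbf a\rangle=\sum_{i\notin J}w_i\ge\tau\sum_{i\notin J}p_i$. □

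**Theorem 2** *For every $\mathbf w$ and $S$ there is a noiseless distribution on which every $S$-sparse $\mathbf u$ satisfies*

$$\Delta(\mathbf u)\ \ge\ \sqrt{\frac2\pi}\,\frac{\sigma^2}{\sigma+7\tau}\ \ge\ \frac{\min\{T,\sigma\}}{11}.$$

**Proof** **The data distribution:** Let $\mathcal Q_\eta$ be the following law of $\mathbf x$. It equals $\mathbf a$ or $-\mathbf a$ with probability $\eta/2$ each, and is otherwise uniform on $\{\pm1\}^n$. We take $\eta=2\kappa/(2\kappa+\sqrt{\nu+20})$ and $y=\langle\mathbf w,\mathbf x\rangle$, so the dense predictor makes no error.

**Sparse prediction:** Let $\mathbf z,\mathbf v,q$ be as in Lemma 5. Put $\alpha=|\langle\mathbf z,\mathbf a\rangle|$ and $\beta=\mathbb E|\langle\mathbf z,\mathbf s\rangle|$. Lemmas 4(a) and 5 give

$$\kappa\alpha+\beta\sqrt{q+5}\ge\kappa\tau(q+\nu)/2 .$$

Multiply by $2\nu/(q+\nu)$. Since $(q+\nu)^2\ge4q\nu$ and $(q+\nu)^2\ge\nu^2$, we have $4\nu^2(q+5)\le(\nu+20)(q+\nu)^2$. Thus $2\kappa\alpha+\beta\sqrt{\nu+20}\ge\kappa\tau\nu$, and

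$$\Delta(\mathbf u)=\eta\alpha+(1-\eta)\beta\ge\frac{\kappa\tau\nu}{2\kappa+\sqrt{\nu+20}}\ge\frac{\kappa\tau\nu}{\sqrt\nu+7}=\frac{\kappa\sigma^2}{\sigma+7\tau}.$$

By Eq. 3, the last expression is at least $\kappa/(1/\sigma+7/T)\ge\min\{T,\sigma\}/11$. □

Together, Theorems 1 and 2 show that for every $\mathbf w$,

$$\frac{\kappa\sigma}{1+7/\sqrt\nu}\ \le\ \sup_{\mathcal D}\ \inf_{\|\mathbf u\|_0\le S}\Delta(\mathbf u)\ \le\ \kappa\sigma\sqrt{1+9/\nu}.$$

The ratio of the two bounds tends to one as $\nu\to\infty$. For equal weights and $n\to\infty$, the lower bound tends to $\kappa B/(\sqrt S+7)$. So any guarantee in terms of $B$ alone requires $\sqrt S\ge\kappa\lambda B/\epsilon-7$, and the constant $2/\pi$ in Eq. 6 is optimal.

The argument also covers the squared error. Using Cauchy–Schwarz in place of Lemma 4(a) gives $2\alpha+\sqrt\nu\|\mathbf z\|_2\ge\tau\nu$. With $\eta=2/(2+\sqrt\nu)$, every $S$-sparse predictor then has mean squared error at least $\sigma^4/(\sigma+2\tau)^2$. Lemma 1 achieves $\sigma^2+\tau^2$.

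We turn to the confidence and the number of examples.

**Lemma 6** *Let $\mathbf u$ be $S$-sparse, $\mathbf x\sim\mathcal Q_{1/2}$ and $0<r\le\sqrt\nu/4$. Then*

$$\mathbb P\Big[|\langle\mathbf u-\mathbf w,\mathbf x\rangle|\ge\frac{r\sigma}{1+2r/\sqrt\nu}\Big]\ge\frac1{50}\exp\Big(-\frac{r^2}2\Big(1+\frac{4r^2}\nu\Big)-5r\Big).\tag{12}$$

*In particular, for every $\delta\in(0,1)$,*

$$\mathbb P\big[|\langle\mathbf u-\mathbf w,\mathbf x\rangle|\ge H_\delta/40\big]\ge e^{-k/4}/50.\tag{13}$$

**Proof** Let $t$ be the threshold in Eq. 12, and let $\mathbf z,\mathbf v,q$ be as in Lemma 5. If $|\langle\mathbf z,\mathbf a\rangle|\ge t$, the probability is at least $1/2$. Otherwise take $\theta=2r\sqrt\nu/(q+\nu)$. Then $\theta\le2r/\sqrt\nu\le1/2$ and $\theta\sqrt q\le r$. Lemma 5 gives $\theta\langle\mathbf z,\mathbf v\rangle\ge r\sigma-\theta t\ge t$, so Eq. 12 follows from Lemma 4(b).

For Eq. 13 take $r=\min\{\sqrt k/25,\sqrt\nu/4\}$. Since $\sigma\sqrt\nu\ge T$, we have $t\ge2r\sigma/3\ge H_\delta/40$. The exponent has magnitude at most $5r^2/8+5r\le k/1000+\sqrt k/5\le k/4$. □

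**Theorem 3** *Fix $\mathbf w$, $S$, $\delta\in(0,1)$ and $N\ge0$. Consider any randomized procedure that receives $N$ independent labeled examples and returns an $S$-sparse $\mathbf u$. There is a noiseless distribution for which, with probability greater than $\delta$,*

$$\Delta(\mathbf u)\ge\tfrac1{400}\big(R+H_\delta\min\{1,k/N\}\big).$$

*Moreover, for each $\xi\in(0,1)$ there is a constant $C$ such that, if $N=0$ and $C\le k\le\nu/C$, the right side can be replaced by $(1-\xi)\,\sigma\sqrt{2k}$.*

**Proof** Theorem 2 and Eq. 4 give a distribution on which always $\Delta(\mathbf u)\ge R/44$. It suffices to find one on which $\Delta(\mathbf u)\ge H_\delta\min\{1,k/N\}/320$ with probability greater than $\delta$, and then to use whichever bound is larger. If $\delta\ge1/5000$, then $H_\delta\le4\min\{T,\sigma\}$ and Theorem 2 again suffices.

Suppose $\delta<1/5000$, and let $\zeta=\frac18\min\{1,k/N\}$. Let $\mathcal D_{\mathbf x}$ give mass $\zeta$ to $(\mathbf x,\langle\mathbf w,\mathbf x\rangle)$ and mass $1-\zeta$ to $(\mathbf 0,0)$. With probability at least $(1-\zeta)^N\ge e^{-2\zeta N}\ge e^{-k/4}$, every example is $(\mathbf 0,0)$. Conditionally on this event, the law of $\mathbf u$ does not depend on $\mathbf x$. Averaging Eq. 13 over that law, we find an $\mathbf x$ for which $|\langle\mathbf u-\mathbf w,\mathbf x\rangle|\ge H_\delta/40$ has conditional probability at least $e^{-k/4}/50$. On $\mathcal D_{\mathbf x}$ we thus have $\Delta(\mathbf u)\ge\zeta H_\delta/40$ with probability at least $e^{-k/2}/50=\sqrt{\delta/5000}>\delta$.

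For the last claim take $\zeta=1$, and average Eq. 12 with $r=(1-\xi/2)\sqrt{2k}$. Here $r^2/\nu\le2/C$. For large $C$, the threshold is at least $(1-\xi)\sigma\sqrt{2k}$, and the exponent has magnitude at most

$$(1-\xi/2)^2(1+8/C)k+5\sqrt{2k}<k-\log100 .$$

The probability therefore exceeds $2e^{-k}=\delta$. □

Since $\kappa\min\{T,\sigma\}\le R\le4\min\{T,\sigma\}$, Theorem 1(c) with $\gamma=1$ and Theorem 3 prove Eq. 2. For equal weights, $n\ge2S$ and $k\le S$, the optimal guarantee is

$$\Theta\Big(\frac B{\sqrt S}\big(1+\min\{\sqrt k,\ k^{3/2}/N\}\big)\Big).$$

Thus order $\log^{3/2}(1/\delta)$ examples are necessary to remove the confidence factor, even if they are labeled. The last claim of Theorem 3 shows that Theorem 1(b) has the optimal leading constant when $1\ll k\ll\nu$.

### 4.1 A low $\ell_1$-norm tail is necessary

It was shown in [16] that a small $\ell_2$-norm is not enough for sparsification. Theorem 2 gives a general converse. Suppose that every distribution admits an $S$-sparse $\mathbf u$ with $\Delta(\mathbf u)\le\epsilon$. By Eq. 3, $\sigma^2\ge\tau T\ge T^2/S$, so Theorem 2 forces $T\le11\epsilon\sqrt S$.

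In the other direction, suppose $T\le\epsilon\sqrt S$. Keeping the $S$ largest weights and applying Theorem 1(a) to the rest gives a $2S$-sparse predictor with $\Delta\le4\epsilon$. Up to constants, then, a predictor is sparsifiable on all distributions exactly when it is a sparse vector plus a vector of small $\ell_1$-norm.

### 4.2 When keeping the large weights is enough

Zeroing all but the $S$ largest weights has worst-case error exactly $T$, attained at $\mathbf x=\mathbf 1$. By Eqs. 2–4, the best guarantee without data is $\Theta(\min\{T,\sqrt{\tau Tk}\})$. The heuristic therefore loses a factor of $\Theta(1+\sqrt{T/(\tau k)})$. It is optimal up to constants precisely when $T=O(\tau\log(2/\delta))$.

### 4.3 Accurate classifiers need fewer features

For the hinge loss $L(t,y)=(1-yt)_+$ with $y\in\{\pm1\}$, a slight enlargement of the sparse predictor absorbs most of the sampling noise. The trade-off is again governed by $H_\delta$, with the target loss in the role of $\delta$. The proof is in Appendix B.

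**Theorem 4** *Let $L$ be the hinge loss, $l\ge0$, $\epsilon>0$ and $\delta=l+\epsilon\le1/2$.*

*(a) Suppose $H_\delta\le\epsilon/(32\delta)$. Let $\hat{\mathbf w}$ be the screened predictor with $\gamma=1$ and $N=0$, and let $h=\epsilon/(2\delta)$. Then $\mathbb E\,L_{\mathcal D}\big(\hat{\mathbf w}/(1-h)\big)\le l+\epsilon$ for every $\mathcal D$ with $L_{\mathcal D}(\mathbf w)\le l$.*

*(b) Suppose $B\ge2$ and $H_\delta\ge10^5\epsilon/\delta$. Then there is a distribution with $L_{\mathcal D}(\mathbf w)=l$ on which every $S$-sparse predictor has loss greater than $l+\epsilon$.*

We always have $H_\delta\le B\sqrt{k/S}$, and for equal weights $H_\delta\to B\min\{1,\sqrt{k/S}\}$ as $n\to\infty$. Therefore

$$S=O\Big(B^2\Big(1+\frac l\epsilon\Big)^2\log\frac2{l+\epsilon}\Big)$$

features suffice, and this order is necessary once $B$ exceeds an absolute constant. Relative to the $O(B^2/\epsilon^2)$ bound of [16, 17], the number of features is multiplied by $(l+\epsilon)^2\log\frac2{l+\epsilon}$.

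## 5 Discussion

The $\ell_1$-norm describes sparsifiability correctly when the weights are evenly spread. For a general predictor, the two quantities $T$ and $\sigma$ describe it at every confidence level. They also determine the value of data. In the worst case over distributions, examples cannot improve the leading term of the expected error, but a small number of them removes the cost of high confidence.

Our lower bounds concern linear predictors and worst-case distributions. On a particular distribution, correlated features may allow much sparser predictors. We obtained sharp constants for the expected error and for the data-free confidence term. The sharp constants for intermediate sample sizes and for the hinge loss remain open.

## A Additional Lemmas

**Proof of Lemma 4(a)** Replacing all entries by their absolute values, we may assume $\mathbf z,\mathbf v\ge0$. We smooth the sign function with the classical Bohman kernel. Let $\phi$ be the even function that vanishes outside $[-\pi/2,\pi/2]$ and satisfies

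$$\phi(t)=(1-2t/\pi)\cos2t+\tfrac1\pi\sin2t\qquad(0\le t\le\pi/2).$$

It is $4/\pi$ times the self-convolution of $\cos(2t)\mathbf 1_{\{|t|\le\pi/4\}}$, and $\phi(0)=1$. Hence $f(y)=\frac1{2\pi}\int\phi(t)e^{\mathrm ity}dt$ is an even probability density.

We claim that $\phi(t)\ge\cos^4t$ on $[0,\pi/2]$. The difference vanishes at both endpoints and has derivative $2\sin(2t)(2t/\pi-\sin^2t)$. This derivative is non-negative on $[0,\pi/4]$, where $\sin^2$ is convex, and non-positive on $[\pi/4,\pi/2]$, where it is concave. The claim follows.

Let $\psi(y)=2\int_0^yf$, so that $|\psi|\le1$. Averaging first over $s_i$,

$$\mathbb E[s_i\psi(\langle\mathbf v,\mathbf s\rangle)]=\mathbb E\int_{-v_i}^{v_i}f\Big(y+\sum_{j\ne i}v_js_j\Big)dy=\frac2\pi\int_0^{\pi/2}\phi(t)\frac{\sin(v_it)}t\prod_{j\ne i}\cos(v_jt)\,dt .$$

On this interval $\sin(v_it)/t\ge v_i\cos(v_it)$. Also $\cos(v_jt)\ge(\cos t)^{v_j^2}$, because $-\log\cos t$ is a power series in $t^2$ with non-negative coefficients and no constant term. With $q=\|\mathbf v\|_2^2$ and $J_b=\int_0^{\pi/2}\cos^bt\,dt$, the display is therefore at least $\frac2\pi v_iJ_{q+4}$.

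Wallis' identity gives $J_b^2\ge J_bJ_{b+1}=\pi/(2(b+1))$ for real $b\ge0$. Thus $\mathbb E[s_i\psi(\langle\mathbf v,\mathbf s\rangle)]\ge\kappa v_i/\sqrt{q+5}$. Multiply by $z_i$, sum over $i$, and use $|\psi|\le1$. □

**Proof of Lemma 4(b)** We change the measure. Under $\mathbb P'$, let the signs be independent with means $\theta_i=\theta v_i$. Put $Y=\langle\mathbf z,\mathbf s\rangle-\theta\langle\mathbf z,\mathbf v\rangle$, which has mean zero under $\mathbb P'$. Since $|\theta_i|\le1/2$,

$$\mathbb E'(s_i-\theta_i)^4=(1-\theta_i^2)(1+3\theta_i^2)\le3(1-\theta_i^2)^2,$$

and so $\mathbb E'Y^4\le3(\mathbb E'Y^2)^2$. Hölder's inequality gives $\mathbb E'|Y|\ge\sqrt{\mathbb E'Y^2/3}$. On the other hand, $\mathbb E'|Y|=2\mathbb E'(Y)_+\le2\sqrt{\mathbb E'Y^2\cdot\mathbb P'[Y\ge0]}$. Hence $\mathbb P'[Y\ge0]\ge1/12$, which also holds if $Y\equiv0$.

The log-likelihood ratio $\Lambda=\sum_i\log(1+\theta_is_i)$ satisfies

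$$\mathbb E'\Lambda=\sum_i\sum_{j\ge1}\frac{\theta_i^{2j}}{2j(2j-1)}\le\tfrac12(1+\theta^2)r^2,\qquad \mathrm{Var}'\Lambda=\sum_i(1-\theta_i^2)\,\mathrm{artanh}^2\theta_i\le\sum_i\theta_i^2\le r^2 .$$

By Chebyshev's inequality, $\Lambda\le\Lambda_0:=\frac12(1+\theta^2)r^2+5r$ except with $\mathbb P'$-probability $1/25$. Therefore $\mathbb P[Y\ge0]\ge e^{-\Lambda_0}(\frac1{12}-\frac1{25})\ge e^{-\Lambda_0}/25$. □

**Lemma 7** *If $K$ is a sum of independent Bernoulli variables and has variance $U$, then $\mathbb E|K-\mathbb EK|\le\kappa\sqrt{U+2}$.*

**Proof** For $U\le10/3$ the claim follows from $\sqrt U\le\kappa\sqrt{U+2}$. Suppose $U>10/3$. Write $K=\sum_tb_t$ with $\mathbb Eb_t=\rho_t$, and let $j=\lfloor\mathbb EK\rfloor$. Then

$$\mathbb E|K-\mathbb EK|=2\sum_t\mathbb E\big[(b_t-\rho_t)\mathbf 1_{\{K>j\}}\big]=2\sum_t\rho_t(1-\rho_t)\,\mathbb P[K-b_t=j].$$

The variable $K-b_t$ has variance at least $U-1/4$. Also $|1-\rho+\rho e^{\mathrm i\omega}|\le\exp(-2\rho(1-\rho)\sin^2(\omega/2))$. The standard Fourier estimate thus gives

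$$\mathbb P[K-b_t=j]\le\frac1\pi\int_0^\pi e^{-2(U-1/4)\sin^2(\omega/2)}d\omega=\frac2\pi\int_0^1e^{-2(U-1/4)y^2}\,d(\arcsin y).$$

On $[0,1]$ we have $\arcsin y\le y+(\frac\pi2-1)y^3\le\int_0^ye^{2t^2}dt$. The integrand is positive and decreasing, so integration by parts lets us replace $d(\arcsin y)$ by $e^{2y^2}dy$. Extending the integral to infinity bounds the probability by $1/\sqrt{2\pi(U-5/4)}$. Hence $\mathbb E|K-\mathbb EK|\le\kappa U/\sqrt{U-5/4}$, which is at most $\kappa\sqrt{U+2}$ for $U\ge10/3$. □

## B Analysis of the Hinge Loss from Section 4.3

**Upper bound:** For every example,

$$\Big(1-\frac{y\langle\hat{\mathbf w},\mathbf x\rangle}{1-h}\Big)_+\le\frac{(1-y\langle\mathbf w,\mathbf x\rangle)_++(|\langle\hat{\mathbf w}-\mathbf w,\mathbf x\rangle|-h)_+}{1-h}.$$

By assumption $h\ge16H_\delta$. Lemma 3 and Eq. 4 bound the expectation of the second term in the numerator by $\delta R/2\le\delta h=\epsilon/2$. The expected loss is therefore at most $(l+\epsilon/2)/(1-h)=l+\epsilon$. This proves Theorem 4(a).

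**The data distribution:** Let $\mathbf x^0=\mathbf 1/B$, so that $\langle\mathbf w,\mathbf x^0\rangle=1$, and let $y=1$. (Negating both $\mathbf x$ and $y$ with probability $1/2$ balances the labels and changes no loss.) With probability $l/2$ take $\mathbf x=-\mathbf x^0$. Otherwise draw $\mathbf x'\sim\mathcal Q_{1/2}$ and take

$$\mathbf x=\mathbf x^0+\tfrac14\big(\mathbf x'-\langle\mathbf w,\mathbf x'\rangle\mathbf x^0\big).$$

Since $B\ge2$ and $|\langle\mathbf w,\mathbf x'\rangle|\le B$, we have $\mathbf x\in\mathcal X$. The margin of $\mathbf w$ is $-1$ on examples of the first kind and $1$ on those of the second kind. Hence $L_{\mathcal D}(\mathbf w)=l$.

**Sparse prediction:** Suppose that an $S$-sparse $\mathbf u$ has loss at most $l+\epsilon$. Let $c=\langle\mathbf u,\mathbf x^0\rangle$, and let $G$ be the conditional loss of $\mathbf u$ on examples of the second kind. Then

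$$\tfrac l2(1+c)+(1-\tfrac l2)G\le l+\epsilon.\tag{14}$$

As $\mathbf x'$ is symmetric, Jensen's inequality gives $G\ge1-c$. Substituting $1+c\ge2-G$ into Eq. 14 yields $G\le\epsilon/(1-l)\le\min\{2\epsilon,1/2\}$, and therefore $c\ge1/2$. Eq. 14 also gives $lc\le l+2\epsilon$, so $1-1/c\le2\epsilon/\delta$.

Let $\mathbf z=\mathbf u/c-\mathbf w$. On examples of the second kind, $\langle\mathbf u,\mathbf x\rangle=c\,(1+\frac14\langle\mathbf z,\mathbf x'\rangle)$. Apply Eq. 13 to the $S$-sparse vector $\mathbf u/c$. By symmetry, $\langle\mathbf z,\mathbf x'\rangle\le-H_\delta/40$ with probability at least $e^{-k/4}/100\ge\delta/100$. Thus

$$2\epsilon\ge G\ge\frac12\,\mathbb E\Big(-\frac14\langle\mathbf z,\mathbf x'\rangle-\frac{2\epsilon}\delta\Big)_+\ge\frac\delta{200}\Big(\frac{H_\delta}{160}-\frac{2\epsilon}\delta\Big).$$

This forces $H_\delta\le64320\,\epsilon/\delta$, contradicting the assumption of Theorem 4(b). □
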